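\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\Vm}{\mathcal V_\varphi^{\rm meas}(D)}
\newcommand{\Va}{\mathcal V_\varphi^{\rm atom}(D)}
\newcommand{\de}{\,\mathrm d}
\DeclareMathOperator{\supp}{supp}

\title[Sparse RBF networks and Besov spaces]{Sparse RBF networks and Besov spaces: sharp conditions on the kernel and the domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shao, Pieper and Tian identified the solution space of a sparse radial basis function (RBF) network with the Besov space $B^s_{1,1}(D)$. Their theorem concerns Lipschitz domains, centers ranging over all of $\R^d$, and a class of integrable kernels with positive mean. This work determines exactly which radial kernels have this property: the features must be bounded in $L^1(D)$, and the homogeneous Besov seminorm of the kernel must be finite and nonzero. The kernel may be discontinuous, have vanishing moments, or grow at infinity, and $D$ may be any bounded open set. On Lipschitz domains, the same characterization holds when every center is required to lie inside $D$. For $s>d$, the range used by collocation solvers, we also determine all bounded connected open sets for which interior centers suffice. They are those whose closure is uniformly non-flat.
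\end{abstract}

\maketitle

\section{Introduction}

Shallow networks of radial basis functions (RBFs) with trainable centers and radii give a meshfree ansatz for partial differential equations. When the width is free and the outer weights carry an $\ell^1$ penalty, the training problem is posed in a variation space \cite{siegelxu}. Identifying this space tells us which solutions can be represented and which norm is being penalized.

For the SparseRBFnet method \cite{spt25}, Shao, Pieper and Tian \cite[Theorem~3]{spt26} proved that two natural versions of this space coincide with $B^s_{1,1}(D)$. They assume that $D$ is a bounded Lipschitz domain, that the centers range over $\R^d$, and that the ambient space is $L^p(D)$ with $s>d(1-1/p)$. Their kernel $\Phi$ is continuous and belongs to $L^p(\R^d)\cap B^s_{1,1}(\R^d)$. Moreover, $\widehat\Phi$ is positive near the origin and lies in $W^{k,1}(\R^d)$ for some $k>d$.

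This theorem leaves two questions open. First, which kernels really generate the Besov space? The hypotheses exclude the multiquadric $(1+|x|^2)^{1/2}$, the inverse multiquadric $(1+|x|^2)^{-1/2}$, and all kernels of mean zero. Second, are centers outside the domain needed? The proof in \cite{spt26} extends the target function to $\R^d$ and then deconvolves it, which produces centers everywhere. The implementation uses only a compact set of centers containing $D$.

\textit{This work gives a necessary and sufficient condition on the kernel and, for $s>d$, a necessary and sufficient condition on the domain for interior centers to be enough.}

\subsection{Related studies}

\subsubsection{Expansions in shifts and dilates}
The closest result is \cite[Theorem~3]{spt26}. Its predecessors for the Gaussian are Meyer's description of the hump algebra \cite[Chapter~6]{meyer} and the embedding proved in \cite{spt25}. Kyriazis and Petrushev \cite{kp} construct bases of Besov spaces from shifts and dilates of one sufficiently smooth, rapidly decaying function. Bui and Laugesen \cite{bl1} study synthesis onto Lebesgue, Hardy and Sobolev spaces from generators with nonzero integral. Nonlinear approximation rates are proved for Gaussians in \cite{hr}, and for families of kernels that include multiquadrics in \cite{hl}. These constructions place centers freely in $\R^d$. We borrow two ideas from this literature. One is to approximate a band-limited prototype by finitely many features \cite{kp,hr}. The other is to combine translates of a growing kernel so that the growth cancels \cite{hl}.

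\subsubsection{Density and uniqueness}
Non-polynomiality is the classical criterion for density of ridge networks \cite{llps}. Tauberian conditions for families of dilates appear in \cite{shapiro}, and in \cite{bl2} they give uniqueness for the wavelet transform when all translations are available. For restricted centers, density of radial functions is tied to injectivity of spherical means, where a hyperplane is the basic obstruction \cite{aq}. Our problem requires a norm equivalence, uniform over all scales. We obtain it by a compactness--uniqueness argument of the kind used in control theory \cite{blr}.

\subsubsection{Non-flat sets}
Our geometric condition is not new. It is the condition, familiar from trace theory, under which a closed set preserves the local Markov inequality \cite[Chapter~II]{jw}. We use only its definition.

\subsection{Organization of the manuscript}
Section~\ref{sec:net} describes the network. Section~\ref{sec:spaces} contains the assumptions, examples and theorems, and Section~\ref{sec:end} discusses their limits. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

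\smallskip
\noindent\textit{Summary of Contributions.}
\begin{itemize}
\item We characterize, among all locally integrable radial kernels, those that generate $B^s_{1,1}(D)$. The result holds on every bounded open set and in the optimal range $s\ge d(1-1/p)$.
\item We show that, for every such kernel and every upper bound on the radii, centers in $D$ suffice when $\overline D$ is non-flat. This includes all Lipschitz domains.
\item For connected $D$ and $s>d$, we prove that non-flatness is also necessary. For $s<1$, interior centers suffice on every bounded open set.
\end{itemize}

\section{Network Architecture}\label{sec:net}

Let $D\subset\R^d$ be nonempty, bounded and open, and let $s>0$. We fix a real radial kernel $\Phi=\phi(|\cdot|)\in L^1_{\rm loc}(\R^d)$, a Borel set $Y\supseteq D$ of allowed centers, and a maximal radius $\sigma_{\max}\in(0,\infty)$. For a function $f$ on $\R^d$, write
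\[
f_{y,\sigma}(x)=\sigma^{s-d}f\Big(\frac{x-y}{\sigma}\Big),
\qquad\text{so that}\qquad (f_{y,\sigma})_{x,r}=f_{x+ry,\,r\sigma}.
\]
The features and the networks are
\[
\varphi(\cdot;\omega)=\Phi_{\omega}|_D,\quad \omega=(y,\sigma)\in\Omega=Y\times(0,\sigma_{\max}],
\qquad u_{c,\omega}=\sum_{n=1}^N c_n\varphi(\cdot;\omega_n).
\]
The analysis in \cite{spt26} is the case $Y=\R^d$. For collocation of an operator of order $\beta\ge0$, that paper takes $s>d+\beta$.

\section{Kernels and Function Spaces}\label{sec:spaces}

We use the two spaces of \cite{spt26}. The space $\Vm$ consists of the functions $u=\int_\Omega\varphi(\cdot;\omega)\de\mu(\omega)$, where $\mu$ is a finite signed Borel measure for which the integral exists in $L^1(D)$ in the Bochner sense. The norm of $u$ is the infimum of the total variation $\|\mu\|$ over these representations.

If all features belong to $X=L^p(D)$, let $\mathcal A_\varphi$ be the set of finite networks with $\sum|c_n|\le1$. Then $\Va$ is defined by the finiteness of
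\[
\|u\|_{\Va}=\inf\big\{t>0:\ u\in t\,\overline{\mathcal A_\varphi}^{\,X}\big\}.
\]

Let $m=\lfloor s\rfloor+1$, and let $\Delta_h^m$ be the $m$-th difference with step $h$. For $f\in L^1_{\rm loc}(\R^d)$ put
\[
[f]_s=\int_0^\infty t^{-s-1}\sup_{|h|\le t}\|\Delta_h^mf\|_{L^1(\R^d)}\de t .
\]
A change of variables gives $[f_{y,\sigma}]_s=[f]_s$. The space $B^s_{1,1}(\R^d)$ has the norm $\|f\|_{L^1}+[f]_s$, and $B^s_{1,1}(D)$ is the space of its restrictions to $D$, with the quotient norm. On Lipschitz domains this agrees with the intrinsic definition used in \cite{spt26}; see \cite[Theorem~1.118]{triebel3}. Equality of spaces always includes equivalence of norms.

\begin{assumption}[Kernel]\label{as:kernel}
The kernel satisfies
\begin{enumerate}
\item $\sup_{\omega\in\Omega}\|\varphi(\cdot;\omega)\|_{L^1(D)}<\infty$;
\item $0<[\Phi]_s<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:kernel}
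By fixing a center in $D$ and changing variables, we see that (1) implies
\begin{equation}\label{eq:growth}
\int_{|x|\le R}|\Phi(x)|\de x=O(R^s)\qquad(R\to\infty).
\end{equation}
For bounded $Y$, the same change of variables shows that (1) is equivalent to \eqref{eq:growth}.

When $[\Phi]_s$ is finite, it is zero exactly when $\Phi$ is a polynomial. Indeed, if all differences of order $m$ vanish, so do all distributional derivatives of order $m$. Conversely, a difference of a polynomial is integrable only if it is zero.
\end{remark}

A closed set $E\subseteq\R^d$ is \emph{non-flat} with constant $\kappa>0$ if, for every $x\in E$, every $0<r\le1$ and every unit vector $e$, there is $y\in E$ with
\begin{equation}\label{eq:nonflat}
|y-x|\le r,\qquad |e\cdot(y-x)|\ge\kappa r.
\end{equation}

\begin{assumption}[Centers]\label{as:centers}
There is a closed non-flat set $F$ with $D\subseteq F\subseteq\overline Y$.
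\end{assumption}

If $Y=\R^d$, or $Y$ is a cube containing $D$, this holds for every $D$. If $Y=D$, it says that $\overline D$ is non-flat. This is true whenever $D\cap B_r(x)$ contains a ball of radius $\kappa r$ for all $x\in\overline D$ and $r\le1$, and hence for all Lipschitz domains. For $d\ge2$ it fails for the outward cusp $\{(x',x_d):|x'|<x_d^2,\ 0<x_d<1\}$.

\medskip
\noindent\textbf{Example 1} (\textit{Integrable kernels}). Every nonzero radial $\Phi\in B^s_{1,1}(\R^d)$ satisfies Assumption~\ref{as:kernel}. This covers all kernels allowed in \cite{spt26}. It also covers the Mexican hat $(d-|x|^2)e^{-|x|^2/2}$ for every $s$, and the indicator of a ball for $s<1$.

\medskip
\noindent\textbf{Example 2} (\textit{Multiquadrics}). Let $\phi(\rho)=(1+\rho^2)^\beta$ with $\beta\in\R\setminus\{0,1,2,\dots\}$, and let $s>\max(0,d+2\beta)$. A dyadic partition of unity gives $\Phi=\sum_{k\ge0}2^{2\beta k}f_k(2^{-k}\cdot)$, where the $f_k$ form a bounded set of test functions. Thus $[\Phi]_s\le C\sum_k2^{k(d+2\beta-s)}<\infty$, and \eqref{eq:growth} holds. Assumption~\ref{as:kernel} follows for bounded $Y$. For $\beta<0$ it follows for every $Y$, because $\phi$ is decreasing.

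\medskip
\noindent\textbf{Example 3} (\textit{Mat\'ern}). Here $\widehat\Phi(\xi)=C(2\nu+|\xi|^2)^{-\nu-d/2}$ with $\nu>0$. For $j\ge0$, the $j$-th Littlewood--Paley piece of $\Phi$ has $L^1$ norm comparable to $2^{-j(2\nu+d)}$. Hence Assumption~\ref{as:kernel} holds exactly for $s<2\nu+d$. The range verified in \cite{spt26} is $s<2\nu$.

\medskip
\noindent\textbf{Example 4} (\textit{Surface splines}). For $\phi(\rho)=\rho^{2k-1}$ or $\rho^{2k}\log\rho$ with $k\ge1$ an integer, $\widehat\Phi$ is homogeneous and nonzero away from the origin. The series defining $\|\Phi\|_*$ in \eqref{eq:star} is then a two-sided geometric series. By \eqref{eq:LP}, $[\Phi]_s=\infty$ for every $s$.

\medskip
The following theorem is our main result. It is proved in Appendix~\ref{app:A}.

\begin{theorem}\label{thm:main}
Let $1\le p\le\infty$ and $s\ge d(1-1/p)$, with $s>0$. Suppose that Assumption~\ref{as:centers} holds or that $s<1$. Then the following are equivalent:
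\begin{enumerate}
\item[(a)] Assumption~\ref{as:kernel} holds;
\item[(b)] $\Vm=B^s_{1,1}(D)$;
\item[(c)] the features belong to $X=L^p(D)$, and $\Va=B^s_{1,1}(D)$.
\end{enumerate}
In this case every $u\in B^s_{1,1}(D)$ has an expansion, convergent in $B^s_{1,1}(D)$,
\begin{equation}\label{eq:series}
u=\sum_{n=1}^\infty c_n\varphi(\cdot;\omega_n),\qquad\omega_n\in\Omega,\qquad
\sum_{n=1}^\infty|c_n|\le C\|u\|_{B^s_{1,1}(D)},
\end{equation}
with $C$ independent of $u$. If instead $s<d(1-1/p)$, then (c) fails for every kernel.
\end{theorem}

Taking $Y=\R^d$ and using Example~1 recovers \cite[Theorem~3]{spt26}. The second theorem, proved in Appendix~\ref{app:B}, settles the case of interior centers throughout the collocation range.

\begin{theorem}\label{thm:domain}
Let $D$ be connected, $D\subseteq Y\subseteq\overline D$, $s>d$ and $1\le p\le\infty$. Then each of (b) and (c) holds if and only if Assumption~\ref{as:kernel} holds and $\overline D$ is non-flat.
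\end{theorem}

\section{Concluding Remarks}\label{sec:end}

On a Lipschitz domain, restricting the centers to $D$ changes the least $\ell^1$ cost of representing a function by at most a constant factor, for every kernel satisfying Assumption~\ref{as:kernel}. On the outward cusp with $s>d$ this is false, even for the Gaussian. Radial symmetry cannot simply be dropped. If $\Phi$ is a test function supported in $\{x_1>0\}$ and $Y=D=(0,1)^d$, then every feature vanishes on the face $x_1=0$, so (b) fails for $s>d$.

Two questions remain. For $1\le s\le d$ we prove that non-flatness is sufficient, but we do not determine the exact condition on the domain. Also, the constant in \eqref{eq:series} is obtained by compactness and is not explicit.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:A}

The main task is to prove \eqref{eq:series}. By duality, we must bound the norm of a distribution supported in $\overline D$ by its pairings with the features. We first approximate a Littlewood--Paley kernel using the allowed centers (Lemmas~\ref{lem:dense} and~\ref{lem:uniform}). This controls high frequencies (Lemma~\ref{lem:high}). A uniqueness argument then handles low frequencies (Lemma~\ref{lem:dual}).

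\subsection{Notation and standard facts}
Write $\cB=B^s_{1,1}(\R^d)$, $\cB(D)=B^s_{1,1}(D)$, $B_R=B_R(0)$ and $\|\cdot\|_p=\|\cdot\|_{L^p(\R^d)}$. Let $\Pi_k$ denote the polynomials of degree at most $k$. Let $\cS_0$ be the space of real functions with Fourier transform in $C_c^\infty(\R^d\setminus\{0\})$.

Fix a smooth radial $\psi$ with $\mathbf 1_{B_1}\le\psi\le\mathbf 1_{B_2}$. For $j\in\Z$, let $S_j$ be the Fourier multiplier with symbol $\psi(2^{-j}\xi)$, and put
\[
P_j=S_j-S_{j-1},\qquad \widetilde P_j=P_{j-1}+P_j+P_{j+1}.
\]
Then $\widetilde P_jP_j=P_j$, and $P_kS_j=P_k$ for $k<j$. Let $K\in\cS_0$ be the convolution kernel of $P_0$, and set
\begin{equation}\label{eq:star}
\|f\|_*=\sum_{j\in\Z}2^{js}\|P_jf\|_1 .
\end{equation}
We use the following standard facts; see \cite[Chapters~2, 3 and~5]{triebel1} for (F1) and (F2).
\begin{enumerate}
\item[(F1)] For $f\in L^1$, $\|f\|_\cB\simeq\|f\|_1+\|f\|_*$. Test functions are dense in $\cB$ and act on it as bounded multipliers. For $f\in\cB$, the map $\omega\mapsto f_\omega$ is continuous into $\cB$. Bounded subsets of $\cB$ are precompact in $L^1_{\rm loc}$, and $\cB\hookrightarrow L^p$ if $s\ge d(1-1/p)$.
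\item[(F2)] We have $\|f_\omega\|_*\le C\|f\|_*$ uniformly in $\omega\in\R^d\times(0,\infty)$. A tempered distribution with $\|f\|_*<\infty$ can be approximated in $\|\cdot\|_*$ by elements of $\cS_0$. Hence $\omega\mapsto f_\omega$ is continuous in this seminorm. If $f$ is radial, averaging over $O(d)$ gives radial approximants.
\item[(F3)] For a cube $Q$ and $f\in L^1_{\rm loc}(\R^d)$,
\[
\|f\|_{\cB(Q)}\le C_Q\big(\|f\|_{L^1(Q)}+[f]_s\big),\qquad
\inf_{q\in\Pi_{m-1}}\|f-q\|_{L^1(Q)}\le C_Q[f]_s .
\]
These follow from \cite[Theorem~1.118]{triebel3} and Whitney's inequality \cite{dl}, respectively.
\end{enumerate}
By Fatou's lemma, $[\cdot]_s$ is lower semicontinuous under a.e.\ convergence. For tempered $f\in L^1_{\rm loc}$ we also have
\begin{equation}\label{eq:LP}
\|f\|_*\le C[f]_s .
\end{equation}
Indeed, $\sum_l|e^{i\xi_l}-1|^{2m}>0$ for $1/2\le|\xi|\le2$. Thus $\widehat K(\xi)=\sum_{l=1}^d\zeta_l(\xi)(e^{i\xi_l}-1)^m$ with $\zeta_l\in C_c^\infty$, which gives $\|P_jf\|_1\le C\sup_{|h|\le2^{-j}}\|\Delta^m_hf\|_1$.

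Let $\cT$ be the space of $f\in L^1_{\rm loc}$ with $\int_{B_R}|f|=O(R^s)$ as $R\to\infty$ and $\|f\|_*<\infty$. It contains $\cS_0$ and is invariant under $f\mapsto f_\omega$. Under Assumption~\ref{as:kernel} it contains $\Phi$.

\subsection{Boundedness and cancellation}

\begin{lemma}\label{lem:bounded}
The features are bounded in $\cB(D)$ if and only if Assumption~\ref{as:kernel}(1) holds and $[\Phi]_s<\infty$. In that case, for every $\chi\in C_c^\infty(\R^d)$, the map $\omega\mapsto\chi\Phi_\omega$ is continuous from $\R^d\times(0,\infty)$ into $\cB$.
\end{lemma}

\begin{proof}
Choose a cube $Q\supset D$. The norms of $L^1(Q)$ and $L^1(D)$ are equivalent on $\Pi_{m-1}$, so (F3) gives
\[
\|f\|_{\cB(D)}\le\|f\|_{\cB(Q)}\le C\big(\|f\|_{L^1(D)}+[f]_s\big).
\]
Taking $f=\Phi_\omega$ proves sufficiency. By (F3) and (F1), $\chi'\Phi\in\cB$ for every test function $\chi'$. For $\omega$ in a compact set we have $\chi\Phi_\omega=\chi(\chi'\Phi)_\omega$, provided $\chi'=1$ on a large enough ball. Continuity follows from (F1).

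Conversely, suppose that the features are bounded in $\cB(D)$. Then they are bounded in $L^1(D)$. Fix a ball $B_\delta(y)\subseteq D$. Write an extension of $\varphi(\cdot;y,\sigma)$ of norm at most $C$ in the form $(f^\sigma)_{y,\sigma}$. Then $f^\sigma=\Phi$ on $B_{\delta/\sigma}$ and $[f^\sigma]_s\le C$. Letting $\sigma\to0$ along a sequence gives $[\Phi]_s\le C$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $L>s$ be an integer, and let $\eta$ be a finite signed measure supported in $B_R$ that annihilates $\Pi_{L-1}$. For a Schwartz function $H$, put $H^{(j)}=2^{jd}H(2^j\cdot)$. Then
\begin{equation}\label{eq:taylor}
|\eta*H^{(j)}(x)|\le C\|\eta\|\,2^{j(d+L)}(1+2^j|x|)^{-d-s-1}\qquad(j\le0).
\end{equation}
If $f\in\cT$, then $S_j(\eta*f)\to0$ locally uniformly as $j\to-\infty$, $\eta*f\in L^1$, and
\begin{equation}\label{eq:cancel}
\|P_j(\eta*f)\|_1\le C\|\eta\|\min(1,2^{jL})\|P_jf\|_1\qquad(j\in\Z).
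\end{equation}
The constants depend on $\eta$ only through $R$ and $L$.
\end{lemma}

\begin{proof}
Subtracting the Taylor polynomial of degree $L-1$ of $z\mapsto H^{(j)}(x-z)$ at $z=0$ gives \eqref{eq:taylor}. Estimate \eqref{eq:cancel} follows from $P_j(\eta*f)=(\widetilde P_j\eta)*P_jf$ and Young's inequality.

Apply \eqref{eq:taylor} to the kernel of $S_0$, and sum the growth bound for $f$ over dyadic annuli. This gives $|S_j(\eta*f)(x)|=O(2^{j(d+L-s)})$ for $|x|\le2^{-j}$ and $j\le0$. Therefore $\eta*f=\sum_{j\in\Z}P_j(\eta*f)$ as distributions. The series converges absolutely in $L^1$ by \eqref{eq:cancel}.
\end{proof}

\subsection{Approximation with restricted centers}
In this subsection and the next, Assumption~\ref{as:kernel} is in force. Fix $M>s$ and an integer $L\ge M+1$. Let $Z=Z_M$ be the Banach space of real $f\in L^1$ with
\[
\|f\|_Z=\sum_{j\in\Z}2^{js}\max(1,2^{-jM})\|P_jf\|_1<\infty .
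\]
For $f\in Z$, the series $\sum_jP_jf$ converges to $f$ in $L^1$ and in $Z$. In particular $Z\hookrightarrow\cB$. On functions with spectrum in a fixed annulus, the norms of $Z$ and $L^1$ are equivalent. It follows that $\cS_0$ is dense in $Z$. For $\eta$ and $f$ as in Lemma~\ref{lem:moments},
\begin{equation}\label{eq:Z}
\|\eta*f\|_Z\le C\|\eta\|\sum_{j\in\Z}2^{js}\min(1,2^j)\|P_jf\|_1\le C\|\eta\|\,\|f\|_* .
\end{equation}

Call $E\subseteq\R^d$ a \emph{uniqueness set} if no nonzero real-analytic function on $\R^d$ vanishes on $E$. If $v\in C^1$ vanishes on a non-flat set, then so does $\nabla v$. Otherwise, \eqref{eq:nonflat} with $e$ parallel to $\nabla v(x)$ would give points $y$ of the set with $|v(y)|\ge\kappa r|\nabla v(x)|-o(r)>0$ for small $r$. By iteration, every nonempty non-flat set is a uniqueness set.

Let $\cN(E)$ be the space of finitely supported signed measures on $E$ that annihilate $\Pi_{L-1}$. For $\eta\in\cN(E)$, the function $\eta*\Phi_{0,\sigma}$ is a finite combination of the $\Phi_{y,\sigma}$ with $y\in E$.

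\begin{lemma}\label{lem:dense}
If $E$ is a uniqueness set, then the functions $\eta*\Phi_{0,\sigma}$, with $\eta\in\cN(E)$ and $\sigma>0$, span a dense subspace of $Z$.
\end{lemma}

\begin{proof}
Let $\Lambda\in Z^*$ annihilate these functions. We show that $\Lambda=0$.

\emph{Step 1: a convolution equation in the scale variable.}
For radial $f\in\cT$, the distribution $\widehat f$ agrees away from the origin with the locally finite sum $\sum_j\widehat{P_jf}$. It is therefore a real continuous radial function there. Define $w_f(|\xi|)=|\xi|^s\widehat f(\xi)$. Then $\int_0^\infty|w_f(\rho)|\de\rho/\rho\le C\|f\|_*$. Since $\Phi$ is not a polynomial, $w_\Phi\ne0$.

Fix a radial $A\in\cS_0$ and $\eta\in\cN(E)$. We claim that, for every $\tau>0$,
\begin{equation}\label{eq:commute}
\int_0^\infty w_A(\tau/\sigma)\,\eta*\Phi_{0,\sigma}\,\frac{\mathrm d\sigma}{\sigma}
=\int_0^\infty w_\Phi(\tau/\sigma)\,\eta*A_{0,\sigma}\,\frac{\mathrm d\sigma}{\sigma}.
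\end{equation}
Both sides are Bochner integrals in $Z\subset L^1$, by \eqref{eq:Z} and (F2). The Fourier transform of the left side at $\xi\ne0$ is
\[
\widehat\eta(\xi)|\xi|^{-s}\int_0^\infty w_A(\tau/\sigma)\,w_\Phi(\sigma|\xi|)\,\frac{\mathrm d\sigma}{\sigma}.
\]
The substitution $\sigma\mapsto\tau/(\sigma|\xi|)$ interchanges $A$ and $\Phi$, which proves \eqref{eq:commute}.

Put $k(t)=w_\Phi(e^t)$ and $G(t)=\Lambda(\eta*A_{0,e^t})$. Applying $\Lambda$ to \eqref{eq:commute} gives $k*G=0$ on $\R$, where $0\ne k\in L^1(\R)$.

\emph{Step 2: $G(0)=0$.}
The function $G$ is continuous. We have $\|P_jA_{0,\sigma}\|_1\le C\sigma^s$, and $P_jA_{0,\sigma}=0$ unless $2^j\simeq1/\sigma$. Hence \eqref{eq:Z} gives
\[
|G(t)|\le C\min(1,e^{-t}).
\]
By Wiener's theorem \cite[Theorem~9.3]{rudin}, if $k\in L^1$, $G\in L^\infty$ and $k*G=0$, then $\supp\widehat G\subseteq\{\widehat k=0\}$. So $\widehat G$ vanishes on an open interval.

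Choose a Schwartz function $b$ with $b(0)=1$ and with spectrum so close to the origin that $\widehat{bG}$ still vanishes on an interval. The function $z\mapsto\int b(t)G(t)e^{-izt}\de t$ is continuous on the strip $0\le\operatorname{Im}z\le1$ and holomorphic inside it. By Schwarz reflection across that interval, it is identically zero. Thus $bG=0$, and $\Lambda(\eta*A)=G(0)=0$.

\emph{Step 3: continuation in the center.}
Let $v_A(y)=\Lambda(A(\cdot-y))$. Bernstein's inequality gives $\|\partial^\alpha v_A\|_\infty\le C^{|\alpha|+1}$, so $v_A$ is bounded and real-analytic. By Step~2, $\int v_A\de\eta=0$ for all $\eta\in\cN(E)$. Since $\Pi_{L-1}$ is finite-dimensional, this means that $v_A$ agrees on $E$ with an element of $\Pi_{L-1}$. As $E$ is a uniqueness set, $v_A$ is a polynomial. Being bounded, it is constant.

Every radial $A\in\cS_0$ is the Laplacian of a radial $A'\in\cS_0$, so $v_A=\Delta v_{A'}=0$. Finally, given $f\in\cS_0$, choose a radial $A\in\cS_0$ with $\widehat A=1$ on $\supp\widehat f$. Then $\Lambda(f)=\Lambda(f*A)=\int f\,v_A=0$. By density, $\Lambda=0$.
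\end{proof}

We need a version that is uniform in $E$. If $s\ge1$, let $F$ be the set in Assumption~\ref{as:centers}, with constant $\kappa$, and call a closed set \emph{admissible} if it is non-flat with this constant. If $s<1$, let $F=\overline D$ and call every closed set admissible. In both cases $2^j(F-x)$ is admissible for all $j\ge0$ and $x\in\R^d$.

\begin{lemma}\label{lem:uniform}
For every $\varepsilon>0$ there is $C_1$ with the following property. For each admissible $E$ there is $\theta\in Z$ with $\|K-\theta\|_Z<\varepsilon$ such that either
\begin{enumerate}
\item[(i)] $\theta\in C_c^\infty(\R^d\setminus E)$, or
\item[(ii)] $\theta=\sum_ic_i\Phi_{y_i,\sigma_i}$ is a finite sum with $y_i\in E$, $0<\sigma_i\le C_1$ and $\sum_i|c_i|\le C_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $K=\Delta^LK'$ with $K'\in\cS_0$. The operator $\Delta^L$ maps the Schwartz space continuously into $Z$. Cutting off $K'$ therefore gives $R$ and $\theta_0\in C_c^\infty(B_R)$ such that $\theta_0$ annihilates $\Pi_{L-1}$ and $\|K-\theta_0\|_Z<\varepsilon$.

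Suppose that for each $n$ the conclusion with $C_1=n$ fails for an admissible set $E_n$. Every $E_n$ meets $B_R$, since otherwise $\theta_0$ would satisfy (i). Pass to a subsequence along which the distance functions of the $E_n$ converge locally uniformly. We obtain a nonempty closed set $E$ such that every point of $E$ is a limit of points $y_n\in E_n$, and every cluster point of a sequence $y_n\in E_n$ lies in $E$. Condition \eqref{eq:nonflat} passes to this limit, so $E$ is admissible.

\emph{Case 1: $E$ is a uniqueness set.}
Lemma~\ref{lem:dense} gives a finite sum $\theta=\sum_l\eta_l*\Phi_{0,\sigma_l}$ with $\eta_l\in\cN(E)$ and $\|K-\theta\|_Z<\varepsilon$. Choose a finite set $\{y_i\}\subseteq E$ that supports every $\eta_l$ and on which no nonzero element of $\Pi_{L-1}$ vanishes identically. Choose $y_{i,n}\in E_n$ with $y_{i,n}\to y_i$.

The matrices $(y_{i,n}^\alpha)_{|\alpha|<L,\,i}$ converge to a matrix of full row rank, so the orthogonal projections onto their null spaces converge. Applying these projections to the coefficients of $\eta_l$ gives measures $\eta_{l,n}\in\cN(E_n)$ whose nodes and coefficients converge to those of $\eta_l$.

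For each $j$, continuity of translation gives $(\eta_{l,n}-\eta_l)*P_j\Phi_{0,\sigma_l}\to0$ in $L^1$. By \eqref{eq:cancel} and dominated convergence in $j$, we get $\sum_l\eta_{l,n}*\Phi_{0,\sigma_l}\to\theta$ in $Z$. These sums have fixed scales and bounded coefficients. So (ii) holds for $E_n$ when $n$ is large, a contradiction.

\emph{Case 2: $E$ is not a uniqueness set.}
Then $s<1$ and $m=1$. At each zero of a nonzero analytic function, some derivative (possibly of order zero) vanishes and has nonzero gradient. Hence $E$ lies in a countable union of smooth hypersurfaces, and its $(d-s)$-dimensional Hausdorff measure is zero.

Given $\delta\in(0,1)$, cover $E\cap\overline B_R$ by finitely many open balls with radii $r_i$ such that $\sum r_i^{d-s}<\delta$. Let $\chi_i$ be rescaled copies of one test function, with $0\le\chi_i\le1$ and $\chi_i=1$ on the $i$-th ball. The function $\chi^\delta=1-\prod_i(1-\chi_i)$ satisfies $0\le\chi^\delta\le\sum\chi_i$ and $|\Delta^1_h\chi^\delta|\le\sum|\Delta^1_h\chi_i|$. Thus $\|\chi^\delta\|_\cB\le C\delta$.

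Fix functions $q_\alpha\in C_c^\infty(B_R\setminus E)$, $|\alpha|<L$, biorthogonal to the monomials of degree less than $L$, and put
\[
\theta=(1-\chi^\delta)\theta_0+\sum_{|\alpha|<L}\Big(\int x^\alpha\chi^\delta\theta_0\de x\Big)q_\alpha\in C_c^\infty(B_R\setminus E).
\]
Then $\theta-\theta_0$ annihilates $\Pi_{L-1}$ and has $\cB$-norm $O(\delta)$. By \eqref{eq:taylor}, its $Z$-norm is also $O(\delta)$. Fix $\delta$ so small that $\|K-\theta\|_Z<\varepsilon$. The compact support of $\theta$ misses $E_n$ for large $n$, so (i) holds for $E_n$. This is again a contradiction.
\end{proof}

\subsection{The dual estimate}
Let $\cG$ be the weak* closed subspace of $\cB^*$ consisting of distributions supported in $\overline D$. Fix a test function $\chi$ equal to $1$ near $\overline D$. For $g\in\cG$, set $\langle g,f\rangle=g(\chi f)$ whenever $\chi f\in\cB$. By density of test functions, this equals $g(f)$ for $f\in\cB$. Since $F\subseteq\overline Y$, Lemma~\ref{lem:bounded} gives
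\begin{equation}\label{eq:gF}
|g|_F:=\sup_{y\in F,\ 0<\sigma\le\sigma_{\max}}|\langle g,\Phi_{y,\sigma}\rangle|
\le\sup_{\omega\in\Omega}|\langle g,\Phi_\omega\rangle| .
\end{equation}

\begin{lemma}\label{lem:high}
For every $M>s$ there are an integer $J\ge0$ and a constant $C$ such that
\begin{equation}\label{eq:high}
2^{-js}\|P_jg\|_\infty\le C\big(|g|_F+2^{-jM}\|S_Jg\|_\infty\big)\qquad(g\in\cG,\ j\ge J).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
a_j=2^{-js}\|P_jg\|_\infty=\sup_{x\in\R^d}|\langle g,K_{x,2^{-j}}\rangle|,\qquad
b_j=\sup_{k\in\Z}\min(1,2^{M(k-j)})\,a_k .
\]
Since $a_k\le\|g\|_{\cB^*}(2^{-ks}\|K\|_1+[K]_s)$ and $M>s$, every $b_j$ is finite. The inequality $\min(1,u)\min(1,v)\le\min(1,uv)$ for $u,v>0$ gives
\begin{equation}\label{eq:envelope}
\min(1,2^{M(k-j)})\,b_k\le b_j .
\end{equation}

Let $f\in Z$. The function $(P_kf)_{x,2^{-j}}$ is fixed by $\widetilde P_{j+k}$ and has $L^1$ norm $2^{-js}\|P_kf\|_1$. Also $a_{j+k}\le\max(1,2^{-kM})\,b_j$. Summing over $k$, we find
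\begin{equation}\label{eq:pair}
|\langle g,f_{x,2^{-j}}\rangle|\le\sum_{k\in\Z}2^{-js}\|\widetilde P_{j+k}g\|_\infty\|P_kf\|_1\le C_2\,b_j\|f\|_Z,
\qquad C_2=3\cdot2^{s+M}.
\end{equation}

Apply Lemma~\ref{lem:uniform} with $\varepsilon=1/(2C_2)$, and choose $J\ge0$ with $2^{-J}C_1\le\sigma_{\max}$. For $j\ge J$ and $x\in\R^d$, let $\theta$ correspond to $E=2^j(F-x)$. In case (i), the support of $\theta_{x,2^{-j}}$ misses $F\supseteq\overline D$. In case (ii), $\theta_{x,2^{-j}}$ is a combination of kernels with centers in $F$ and radii at most $\sigma_{\max}$. In both cases $|\langle g,\theta_{x,2^{-j}}\rangle|\le C_1|g|_F$. Using \eqref{eq:pair} with $f=K-\theta$ yields
\[
a_j\le C_1|g|_F+\tfrac12b_j\qquad(j\ge J).
\]

Now fix $j\ge J$ and consider the supremum defining $b_j$. By the last display and \eqref{eq:envelope}, the terms with $k\ge J$ are at most $C_1|g|_F+b_j/2$. For $k<J$,
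\[
2^{M(k-j)}a_k=2^{-jM}2^{(M-s)k}\|P_kS_Jg\|_\infty\le C2^{-jM}\|S_Jg\|_\infty .
\]
Since $b_j$ is finite, we may absorb $b_j/2$. As $a_j\le b_j$, this proves \eqref{eq:high}.
\end{proof}

\begin{lemma}\label{lem:dual}
There is $C$ such that $\|g\|_{\cB^*}\le C|g|_F$ for all $g\in\cG$.
\end{lemma}

\begin{proof}
We first show that $\cG_0=\{g\in\cG:|g|_F=0\}$ is trivial. Let $g\in\cG_0$. Since $M$ in Lemma~\ref{lem:high} is arbitrary, $\|P_jg\|_\infty$ decays faster than every power of $2^{-j}$ as $j\to\infty$. Thus $g\in C_c^\infty(\R^d)$. With $M=s+2$, Bernstein's inequality and \eqref{eq:high} give
\[
\|\partial_ig\|_\infty\le C2^J\|S_Jg\|_\infty+C\sum_{j>J}2^j\|P_jg\|_\infty\le C_3\|g\|_\infty,
\]
where $C_3$ does not depend on $g\in\cG_0$.

For $\sigma\le\sigma_{\max}$, the smooth function $y\mapsto\langle g,\Phi_{y,\sigma}\rangle=\int g(y+z)\Phi_{0,\sigma}(z)\de z$ vanishes on $F$. So does its gradient, because $F$ is non-flat or is the closure of an open set. Therefore $\partial_ig\in\cG_0$. Iterating gives $\|\partial^\alpha g\|_\infty\le C_3^{|\alpha|}\|g\|_\infty$. Hence $g$ is real-analytic and compactly supported, and $g=0$.

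If the lemma fails, there are $g_n\in\cG$ with $\|g_n\|_{\cB^*}=1$ and $|g_n|_F\to0$. As $\cB$ is separable, we may assume that $g_n$ converges weak*. The limit lies in $\cG_0$, so it is zero.

Take $J$ from Lemma~\ref{lem:high} with $M=s+2$, and let $H$ be the kernel of $S_J$. The map $x\mapsto\chi H(x-\cdot)$ is continuous into $\cB$ and tends to zero at infinity, so its range is precompact. It follows that $\|S_Jg_n\|_\infty\to0$. For $f\in\cB$ we have
\[
g_n(f)=\int(S_Jg_n)f+\sum_{j>J}\int(P_jg_n)(\widetilde P_jf).
\]
Together with \eqref{eq:high}, this gives
\[
1=\|g_n\|_{\cB^*}\le C\Big(\|S_Jg_n\|_\infty+\sup_{j>J}2^{-js}\|P_jg_n\|_\infty\Big)\longrightarrow0,
\]
a contradiction.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a). By Lemma~\ref{lem:bounded}, the operator
\[
T:\ell^1(\Omega)\to\cB(D),\qquad Tc=\sum_{\omega\in\Omega}c_\omega\varphi(\cdot;\omega),
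\]
is bounded. A functional $\lambda\in\cB(D)^*$ defines $g\in\cG$ of the same norm by $g(f)=\lambda(f|_D)$, and $\langle g,\Phi_\omega\rangle=\lambda(\varphi(\cdot;\omega))$. By Lemma~\ref{lem:dual} and \eqref{eq:gF}, $\|\lambda\|\le C\|T^*\lambda\|_{\ell^\infty}$. A bounded operator between Banach spaces whose adjoint is bounded below is surjective and open \cite[Theorem~4.13]{rudin}. Elements of $\ell^1(\Omega)$ have countable support, so \eqref{eq:series} follows. The series also converges in $L^p(D)$, by (F1). Hence $\cB(D)$ embeds continuously in both $\Vm$ and $\Va$.

For the reverse embeddings, note that $\omega\mapsto\varphi(\cdot;\omega)$ is bounded and continuous into the separable space $\cB(D)$. It is therefore Bochner integrable against every finite measure, and $\Vm\hookrightarrow\cB(D)$. Next, let $u_n\in\mathcal A_\varphi$ converge to $u$ in $L^p(D)$. The $u_n$ have extensions with $\cB$-norm at most $C$. By (F1), a subsequence of these converges a.e.\ to an extension of $u$. Fatou's lemma gives $\|u\|_{\cB(D)}\le C$, so $\Va\hookrightarrow\cB(D)$. This proves (b) and (c).

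Assume now (b) or (c). Each feature has norm at most $1$ in the corresponding space, so the features are bounded in $\cB(D)$. Lemma~\ref{lem:bounded} gives Assumption~\ref{as:kernel}(1) and $[\Phi]_s<\infty$. If $[\Phi]_s=0$, then $\Phi$ is a polynomial and the network spaces are finite-dimensional, which is impossible. Thus (a) holds. This implication does not use Assumption~\ref{as:centers}.

Finally, (c) implies $\cB(D)\subseteq L^p(D)$, and the inclusion is continuous by the closed graph theorem. Test it on $f_{y,\sigma}$ with $0\ne f\in C_c^\infty$, $y\in D$ and $\sigma\to0$. These functions are bounded in $\cB$, while $\|f_{y,\sigma}\|_{L^p(D)}=\sigma^{s-d+d/p}\|f\|_p$ for small $\sigma$. Hence $s\ge d(1-1/p)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:domain}}\label{app:B}

Sufficiency is part of Theorem~\ref{thm:main}, and the necessity of Assumption~\ref{as:kernel} was proved above without any geometric condition. Suppose therefore that Assumption~\ref{as:kernel} holds and that $\overline D$ is not non-flat. We show that (b) and (c) both fail. The idea is that a radial kernel centered in a thin part of $D$ has a small derivative across that part.

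\emph{Step 1: rescaling.}
Condition \eqref{eq:nonflat} with $\kappa=n^{-2}$ fails for some $x_n\in\overline D$, some radius $R_n\le1$ and some unit vector $e_n$. Put $r_n=R_n/n$ and $D_n=(D-x_n)/r_n$. Then
\begin{equation}\label{eq:slab}
|e_n\cdot y|\le1/n\qquad\text{for }y\in\overline{D_n},\ |y|\le n .
\end{equation}

Fix an integer $L>s$ and let $I=\dim\Pi_{L-1}+1$. The open set $D_n$ is connected, its closure contains $0$, and its diameter tends to infinity. For large $n$ it therefore contains a path from $B_1$ to the complement of $B_{2I+2}$. Let $z_n(t)$ be the first point of this path with $|z_n(t)|=t$. The map $z_n$ is Borel, since the first hitting time is monotone in $t$.

For $1\le i\le I$, let $\mu_{n,i}$ be the image under $z_n$ of Lebesgue measure on $[2i,2i+1]$. This is a probability measure with compact support in $D_n$, and $\mu_{n,i}(B_r(x))\le2r$ for all $x$ and $r$. By the choice of $I$, there are real $c_{n,i}$ with $\max_i|c_{n,i}|=1$ such that $\sum_ic_{n,i}\mu_{n,i}$ annihilates $\Pi_{L-1}$.

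Convolve this measure with a nonnegative mollifier of sufficiently small radius, less than $1/4$. The result is a function $\eta_n\in C_c^\infty(D_n\cap B_{2I+2})$ that annihilates $\Pi_{L-1}$ and satisfies
\begin{equation}\label{eq:frostman}
\|\eta_n\|_1\le I,\qquad\int_{B_r(x)}|\eta_n|\le2Ir\quad\text{for all }x,r.
\end{equation}
Set $h_n=-\partial_{e_n}\eta_n$ and $\Lambda_n(f)=\int h_nf$.

\emph{Step 2: a uniform bound.}
For $j\le0$, \eqref{eq:taylor} gives $\|\widetilde P_jh_n\|_\infty\le C2^{j(d+L+1)}$. For $j>0$, \eqref{eq:frostman} gives
\[
|\widetilde P_jh_n(x)|\le C2^{j(d+1)}\int(1+2^j|x-z|)^{-2}|\eta_n(z)|\de z\le C2^{jd}.
\]
Let $f\in\cT$. Lemma~\ref{lem:moments}, applied to the reflection of $h_n$, shows that $\int h_nS_jf\to0$ as $j\to-\infty$. Hence $\Lambda_n(f)=\sum_j\int(\widetilde P_jh_n)(P_jf)$. Since $d<s<L$, we obtain, uniformly in $n$,
\begin{equation}\label{eq:Lambda}
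|\Lambda_n(f)|\le C\sum_{j\in\Z}\min\big(2^{jd},2^{j(d+L+1)}\big)\|P_jf\|_1\le C\|f\|_* .
\end{equation}

\emph{Step 3: the functionals are small on the features.}
We claim that
\begin{equation}\label{eq:small}
\varepsilon_n:=\sup_{y\in\overline{D_n},\ \sigma>0}|\Lambda_n(\Phi_{y,\sigma})|\longrightarrow0 .
\end{equation}
By \eqref{eq:Lambda} and (F2), it suffices to prove this with $\Phi$ replaced by a radial $A\in\cS_0$. The first inequality in \eqref{eq:Lambda} gives
\[
|\Lambda_n(A_{y,\sigma})|\le C_A\min\big(\sigma^{s-d},\sigma^{s-d-L-1}\big).
\]
The right side tends to zero as $\sigma\to0$ and as $\sigma\to\infty$. It remains to treat $\sigma$ in a fixed compact subset of $(0,\infty)$.

The vector $\nabla A(x)$ is parallel to $x$ and has length at most $C|x|(1+|x|)^{-2}$. Therefore
\[
|\partial_{e_n}A_{y,\sigma}(z)|\le C\,\frac{|e_n\cdot(z-y)|}{(1+|z-y|)^2}.
\]
Let $z\in\supp\eta_n$, $y\in\overline{D_n}$ and $n\ge4I+4$. If $|y|\le n$, the right side is $O(1/n)$ by \eqref{eq:slab}. If $|y|>n$, it is $O(1/n)$ because $|z-y|\ge n/2$. Since $\Lambda_n(A_{y,\sigma})=\int\eta_n\,\partial_{e_n}A_{y,\sigma}$, this proves \eqref{eq:small}.

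\emph{Step 4: functions of large network norm.}
Choose $i_n$ with $|c_{n,i_n}|=1$. Fix $\zeta\in C_c^\infty((-\frac12,\frac32))$ equal to $1$ on $[-\frac14,\frac54]$, and let
\[
f_n(z)=(e_n\cdot z)\,\zeta(|z|-2i_n).
\]
Then $\partial_{e_n}f_n$ equals $1$ on the support of the mollified $\mu_{n,i_n}$ and $0$ on the supports of the other mollified measures. Thus $|\Lambda_n(f_n)|=1$. Since $r_n\le1$, the functions $u_n=(f_n)_{x_n,r_n}|_D$ are bounded in $\cB(D)$.

Because $h_n\in C_c^\infty(D_n)$, the formula
\[
\lambda_n(u)=r_n^{d-s}\int h_n(z)\,u(x_n+r_nz)\de z
\]
defines a continuous functional on $L^1(D)$, and hence on $L^p(D)$. It satisfies $|\lambda_n(u_n)|=1$. By \eqref{eq:small} and $Y\subseteq\overline D$, it also satisfies $|\lambda_n(\varphi(\cdot;\omega))|\le\varepsilon_n$ for all $\omega\in\Omega$. The definitions of the two network norms now give
\[
|\lambda_n(u)|\le\varepsilon_n\|u\|_{\Vm},\qquad|\lambda_n(u)|\le\varepsilon_n\|u\|_{\Va}
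\]
for $u$ in the respective space. Either (b) or (c) would therefore imply $1\le C\varepsilon_n\to0$. This contradiction completes the proof. \qed

\end{document}
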